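# Fixed Recourse Equivalents of Strictly Feasible Two Stage Second-order Conic Stochastic Programs with Full Random Recourse

Claude

*Autonomous unpublished manuscript*

#### Abstract

We ask whether full random recourse is more general than fixed recourse for two stage linear stochastic programs with second-order conic constraints. If the first stage set is compact and the second stage problems are strictly feasible with finite values, it is not. After a measurable change of the random vector, the recourse function equals that of a second-order conic program with complete fixed recourse and deterministic costs. The new recourse matrix depends only on the number and dimension of the original cones; we give no bound on its size. The reason is a theorem of Minkowski–Weyl type: all compact affine sections of a given product of second-order cones are linear images of one compact second-order conic set. An example shows that the change of random vector cannot in general be Lipschitz, or both continuous and semialgebraic. Finally, we carry shared cuts and monotone Jensen bounds over to random recourse.

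**Key words:** second-order conic optimization, random recourse, complete fixed recourse, universal convex set.

**2020 MSC:** 90C15, 90C22, 52A20, 14P10.

## 1 Introduction

We study the two stage stochastic program

$$\min\{d^Tx+\mathbb E_P[\theta(x,\xi)]:x\in X\},\tag{1.1}$$

where $X\subset\mathbb R^n$ and

$$\theta(x,\xi)=\inf_{y\in\mathbb R^m}\{c^Ty:\ a_i^Ty+q_i^Tx-b_i\ge\|B^iy\|,\ i=1,\dots,l\}.\tag{1.2}$$

Here $a_i^T$ and $q_i^T$ are the rows of $A$ and $Q$, $B^i\in\mathbb R^{J\times m}$, and $\xi=(c;A;Q;B;b)$ has distribution $P$ on a Borel set $\Xi$. Under *full random recourse*, all of $\xi$ is random. The recourse is *fixed* if $A$ and $B$ are deterministic, and *complete* if (1.2) is feasible for every right-hand side.

Much of the classical theory assumes fixed recourse [18]. If the costs are also deterministic, all scenarios have the same dual feasible set. This gives convexity in the random data, Jensen bounds [2], and cuts that can be shared between scenarios [10]. Stability theory has the same division. Rachev and Römisch [13] treated fixed linear recourse, while Römisch and Wets [15] and Han and Chen [9] treated random linear recourse. Duan, Xu, Guo and Zhang [4] took up (1.1)–(1.2) and studied how its primal and dual feasible sets move with $\xi$.

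We ask whether that motion can be removed altogether:

*Is $\theta$ also the recourse function of a second-order conic program with complete fixed recourse, whose technology matrix and right-hand side are functions of $\xi$?*

The answer is yes when $X$ is compact and (1.2) is strictly feasible with finite value on $X\times\Xi$. Theorem 3.2 gives the exact identity

$$\theta(x,\xi)=\varphi\big(T(\xi)(b-Qx)\big),\tag{1.3}$$

where $T$ is a Borel matrix function and $\varphi$ is the value function of one deterministic second-order conic program with complete recourse. This program depends only on $l$ and $J$. The identity follows from Theorem 3.1, which writes all compact sections of a product of second-order cones as linear images of a single set.

The closest earlier result is the polyhedral case. By the Minkowski–Weyl theorem, all polytopes with at most $l$ facets are linear images of one simplex, which gives (1.3) for linear programs with $\varphi(h)=\max_jh_j$. In the polar language of sections, Klee [12] studied bodies that are universal for such classes of polytopes. Bessaga [1], answering a question of Mazur, showed that no finite-dimensional body is universal for all symmetric planar bodies. Sections of products of second-order cones have a continuum of extreme points, so the vertex argument is unavailable. We know of no earlier universal set for them, or for spectrahedra.

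Several ingredients are borrowed. The passage from a factorization to a conic representation is that of Gouveia, Parrilo and Thomas [7]. Certificates in tensor products of valuation rings, and the use of the square of the diagonal ideal, are due to Scheiderer [16, 17]. He used them to represent individual convex sets that are planar, or smooth and positively curved. Here a whole family must be treated without smoothness or curvature. For this we prove Lemma 3.1, a first-order relative of the Yomdin–Gromov parametrization [8].

Section 2 collects the tools. Section 3 proves the main theorems and shows that the new data may have to be discontinuous. Section 4 gives consequences for approximation, and Section 5 concludes.

## 2 Preliminary

Vector norms are Euclidean and matrix norms are spectral. Let
$$\mathcal Q_{J+1}=\{(s,t)\in\mathbb R^J\times\mathbb R:t\ge\|s\|\},\qquad \mathcal Q=\mathcal Q_{J+1}^l.$$
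The blocks of $\lambda\in\mathbb R^{l(J+1)}$ are written $\lambda^i=(\bar\lambda^i,\lambda^i_{J+1})$, and $e$ is the vector with all blocks equal to $(0,1)$. Semialgebraic functions need not be continuous. Standard facts about them are taken from [3].

**Definition 2.1.** An *$(l,J)$-section* is a nonempty compact set $\mathcal Q_{J+1}^l\cap H$, where $H$ is an affine subspace. A *shadow* is an affine image of an $(l',2)$-section for some $l'$.

A nonempty compact set given by affine equations and finitely many affine constraints in $\mathcal Q_3$ or $\mathbb R_+$ is a shadow. Indeed, it contains no line, so the values of the constraints determine the point.

The convex hull of finitely many shadows is a shadow. If they are images of $\{\lambda_j\in\mathcal Q_3^{l_j}:A_j\lambda_j=h_j\}$, their convex hull is an image of the compact set
$$\Big\{(\lambda_j,t_j)_j:\ \lambda_j\in\mathcal Q_3^{l_j},\ A_j\lambda_j=t_jh_j,\ t_j\ge0,\ \sum_j t_j=1\Big\}.$$

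Let $\mathcal G$ be the set of orthogonal projectors $\Pi$ of $\mathbb R^{l(J+1)}$ with $\Pi e=0$, and put
$$C(\Pi)=\{u:\Pi u=u,\ e+u\in\mathcal Q\}.$$
These sets contain $0$. They are uniformly bounded, because $\langle e,e+u\rangle=l$.

**Lemma 2.1.** Every $(l,J)$-section is affinely isomorphic to some $C(\Pi)$.

**Proof.** If the $i$th blocks of its points miss $\operatorname{int}\mathcal Q_{J+1}$, they form a convex subset of the boundary and so lie on one ray. Restrict this block to the line through the ray, and map the ray linearly onto the axis of the cone. If the block vanishes identically, replace it by the constant $(0,1)$ instead. Thus we may assume that the section meets $\operatorname{int}\mathcal Q$.

The function $\prod_i((\lambda^i_{J+1})^2-\|\bar\lambda^i\|^2)$ then attains its maximum over the section at a point of $\operatorname{int}\mathcal Q$. A dilation and a Lorentz transformation in each block move this point to $e$ and multiply the function by a positive constant. The gradient at $e$ is $2e$, so now $H-e\subset e^\perp$. ∎

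**Definition 2.2.** Let $Z_0$ and $Z'$ be sets. A *kernel* is a function $\langle\alpha(z),\beta(z')\rangle$ on $Z_0\times Z'$, where $\alpha,\beta$ are bounded maps into some $\mathbb R^N$. It is *conic* if $\alpha,\beta$ can be chosen with values in some $\mathcal Q_3^N$. A *difference kernel* has the form $\beta(z')-\alpha(z)$ with bounded scalar functions $\alpha,\beta$.

Kernels form an algebra, and conic kernels are nonnegative. Part (i) of the next lemma is a version of [16, Proposition 3.5].

**Lemma 2.2.**

(i) Conic kernels are closed under addition, under multiplication by bounded nonnegative functions of $z$ or of $z'$, and under multiplication by kernels with positive infimum.

(ii) Let $Y_1,Y_2$ be difference kernels and $\kappa$ a kernel. Then $Y_1^2$ is conic, and so is $Y_1^2+2\kappa Y_1Y_2+t^2Y_2^2$ for every real $t>\sup|\kappa|$.

**Proof.** (i) Only the last claim needs an argument. Let $\kappa=\langle\alpha,\beta\rangle$ have positive infimum. Partition both sets into finitely many parts on which every coordinate of $\alpha$, respectively $\beta$, oscillates by at most $\varepsilon$.

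On a product of parts write $\alpha=\alpha_0+\alpha_1$ and $\beta=\beta_0+\beta_1$, where $\alpha_0,\beta_0$ are constant and the coordinates of $\alpha_1,\beta_1$ lie in $[0,\varepsilon]$. Then
$$\kappa=\big(\tfrac12\langle\alpha_0,\beta_0\rangle+\langle\alpha_1,\beta_0\rangle\big)+\big(\tfrac12\langle\alpha_0,\beta_0\rangle+\langle\alpha_0,\beta_1\rangle\big)+\langle\alpha_1,\beta_1\rangle.$$
For small $\varepsilon$ both brackets are nonnegative. Multiplying by the indicators of the parts, we see that $\kappa$ is a finite sum of products of a bounded nonnegative function of $z$ and one of $z'$.

(ii) For real $\alpha,\beta$, the vectors $(1-\alpha^2,2\alpha,1+\alpha^2)$ and $(\beta^2-1,-2\beta,1+\beta^2)$ lie in $\mathcal Q_3$ and have inner product $2(\beta-\alpha)^2$. This proves the first claim. The second kernel equals
$$\tfrac12(1+\kappa/t)(Y_1+tY_2)^2+\tfrac12(1-\kappa/t)(Y_1-tY_2)^2,$$
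so (i) applies. ∎

For an ordered field $E\supseteq\mathbb R$, let $O_E$ be the ring of elements bounded in absolute value by an integer. It is a valuation ring with residue field $\mathbb R$, and its maximal ideal consists of the infinitesimals. We write $\operatorname{val}$ for the valuation. The symbols $\Omega$ and $\mathrm d$ refer to Kähler differentials over $\mathbb R$. We use two known results.

**Lemma 2.3.**

(i) [5, Sections 4.3 and 5.2], [14] If the value group of $E$ is divisible, the real closure $F$ of $E$ is its henselization. Thus $F$ has the same value group, and $O_F$ is a filtered colimit of étale $O_E$-algebras. In particular, $\mathrm dO_F$ lies in the $O_F$-span of $\mathrm dO_E$.

(ii) [6, Section 6.5] The $O_E$-module $\Omega_{O_E}$ is flat.

Part (ii) also follows from Zariski's local uniformization [19], by which $O_E$ is a filtered union of smooth $\mathbb R$-algebras.

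## 3 Fixed recourse equivalents for full random two stage second-order conic stochastic programs

Put $\mu(\lambda)=(\lambda^1_{J+1},\dots,\lambda^l_{J+1})$. The Lagrange dual of (1.2) is

$$\max\{\mu(\lambda)^T(b-Qx):\lambda\in\Lambda(\xi)\},\qquad \Lambda(\xi)=\Big\{\lambda\in\mathcal Q:\sum_{i=1}^l[(B^i)^T,a_i]\lambda^i=c\Big\}.\tag{3.1}$$

For the stochastic program we make the following assumptions.

**Assumption 3.1.** $X$ is nonempty and compact.

**Assumption 3.2.** For all $x\in X$ and $\xi\in\Xi$, the value $\theta(x,\xi)$ is finite and some $y$ satisfies all constraints of (1.2) strictly.

By conic duality, (3.1) then has value $\theta(x,\xi)$ and a nonempty compact solution set.

We first treat feasible sets, for which these assumptions are not needed. The plan is to extend each point $u\in C(\Pi)$ to a selection $\Pi'\mapsto U\in C(\Pi')$, with all selections drawn from one finite-dimensional space of functions. The next lemma supplies the first-order term of such a selection.

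**Lemma 3.1.** Let $\mathbb R\subseteq k\subseteq F$ be real closed fields, with $F$ of finite transcendence degree over $k$. For $0\ne g\in O_F$, let $M(g)\subset F\otimes_k\Omega_k$ be the $O_F$-span of
$$\{\mathrm d\rho/\rho:\ 0<\rho\in O_k,\ g/\rho\in O_F\}.$$
For every finite $G\subset O_F\setminus\{0\}$, the map $\mathrm d:k\to\Omega_k$ extends to a derivation $\partial:F\to F\otimes_k\Omega_k$ such that $\partial g/g\in M(g)$ for all $g\in G$.

**Proof.** Call $g$ *tame* if $\partial g/g\in M(g)$. Every element of $O_k$ becomes a positive unit after adding an integer, so $M(1)$ is the $O_F$-span of $\mathrm dO_k$. Moreover,

$$gM(g)\subset M(1),\qquad M(g)\subset M(gh)\quad(0\ne h\in O_F).\tag{3.2}$$

Nonzero elements of $O_k$ are tame. Products of tame elements are tame, as are positive rational powers of positive tame elements. A unit $g$ is tame exactly when $\partial g\in M(1)$, and then $1/g$ is tame too.

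We may assume that the transcendence degree is one. Indeed, let $k\subset k_1\subset F$ with $k_1$ real closed. Apply the lemma to $F/k_1$, and then to $k_1/k$ for the finitely many $\rho\in O_{k_1}$ that occur. Compose the first derivation with the linear map $\Omega_{k_1}\to k_1\otimes_k\Omega_k$ induced by the second. By (3.2), all elements of $G$ are tame for the composite.

So fix $t\in F\setminus k$. An extension $\partial$ is determined by its value at any one element of $F\setminus k$, and this value can be prescribed freely.

In each case below we choose a field $E$ with $k(t)\subseteq E\subseteq F$ and divisible value group. By Lemma 2.3(i), each $g\in G$ is an element of $O_E$ times a unit whose differential lies in the $O_F$-span of $\mathrm dO_E$. By (3.2), it therefore suffices to make finitely many elements of $O_E$ tame. The division into cases is classical; compare [11].

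*Case (a): $\operatorname{val}(t-\alpha)\notin\operatorname{val}(k^\times)$ for some $\alpha\in k$.* Replace $t$ by $|t-\alpha|$ and take $E=\bigcup_Nk(t^{1/N})$. Since $\operatorname{val}(k^\times)$ is divisible, monomials $\gamma t^r$ with $\gamma\in k^\times$ and distinct $r\in\mathbb Q$ have distinct values. Hence the value group of $E$ is divisible, and every nonzero element of $O_E$ has the form
$$m_0\,\frac{1+\sum_i m_i}{1+\sum_j m_j'},$$
where $m_0$ is a monomial in $O_F$ and the other monomials are infinitesimal. It is thus enough to make finitely many monomials in $O_F$ tame.

Those not in $k$ are, up to sign, positive powers of elements $\alpha/t$ or $t/\beta$ of $O_F$, with positive $\alpha,\beta\in k$. Only the largest $\alpha$ and the smallest $\beta$ need be considered, since the other ratios are $O_k$-multiples of these two.

If only one kind of ratio occurs, prescribe its derivative to be zero. Otherwise call the two ratios $g_1\le g_2$, and prescribe $\partial g_2=0$. The element $\rho=\sqrt{g_1g_2}=\sqrt{\alpha/\beta}$ lies in $O_k$, and $g_1\le\rho$. Therefore
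$$\partial g_1/g_1=2\,\mathrm d\rho/\rho\in M(g_1).$$

*Case (b): $\operatorname{val}(t-\alpha)\in\operatorname{val}(k^\times)$ for all $\alpha\in k$.* Take $E=k(t)$. Up to constants, the numerators and denominators of finitely many elements of $E$ split into factors $t-\alpha_i$ and $(t-\alpha_i)^2+\beta_i^2$.

Choose $\beta\in k^\times$ with $\operatorname{val}(\beta)=\max_i\operatorname{val}(t-\alpha_i)$. Since the residue field is $\mathbb R$, there is $\alpha\in k$ such that $\tau=(t-\alpha)/\beta$ is infinitesimal. Then $\alpha-\alpha_i$ has the same value as $t-\alpha_i$, so $\beta/(\alpha-\alpha_i)\in O_k$.

Substituting $t=\alpha+\beta\tau$ shows that each factor lies in $k^\times\cdot(1+\tau O_k[\tau])$. Each of our elements is therefore $\gamma p_1(\tau)/p_2(\tau)$, with $\gamma\in k$ and units $p_j(\tau)\in1+\tau O_k[\tau]$. In particular, $E$ and $k$ have the same value group. For an element of $O_E$ we have $\gamma\in O_k$, and prescribing $\partial\tau=0$ makes all three factors tame. ∎

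Let $Z=\{(\Pi,u):\Pi\in\mathcal G,\ u\in C(\Pi)\}$. This is a bounded semialgebraic set. Let $\pi:Z\to\mathcal G$ be the projection.

**Proposition 3.1.** Let $\mathcal U$ be an ultrafilter of semialgebraic subsets of $Z$. There exist $Z_0\in\mathcal U$, a shadow $D_0$, and linear maps $T_0(\Pi)$, $\Pi\in\mathcal G$, such that
$$T_0(\Pi)D_0\subset C(\Pi)\ \text{ for all }\Pi\in\mathcal G,\qquad u\in T_0(\Pi)D_0\ \text{ for all }(\Pi,u)\in Z_0.$$

**Proof.** *Step 1: first-order identities.* Let $F$ be the field of semialgebraic functions on $Z$, two functions being identified if they agree on a member of $\mathcal U$. Let $k$ be the subfield represented by functions of $\Pi$ alone. Both fields are real closed and have finite transcendence degree over $\mathbb R$ [3, Chapter 7]. The rings $O_F$ and $O_k$ consist of the classes of bounded functions.

In $O_F\otimes_{\mathbb R}O_k$, write $g$ for $g\otimes1$. For $h\in O_k$, put $h'=1\otimes h$ and $\Delta h=h'-h$. The elements $\Delta h$ generate the kernel $I$ of the multiplication map to $O_F$, and $\Delta h\mapsto\mathrm dh$ identifies $I/I^2$ with $O_F\otimes_{O_k}\Omega_{O_k}$. By Lemma 2.3(ii), this module embeds in $F\otimes_k\Omega_k$. Hence the ring homomorphism
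$$\iota:O_F\otimes_{\mathbb R}O_k\to F\oplus(F\otimes_k\Omega_k),\qquad g\otimes h\mapsto(gh,\ g\,\mathrm dh),$$
has kernel $I^2$. Here the second summand of the target has square zero.

There are bounded semialgebraic functions $g_i\ge0$, $\nu_i\ge0$ and $w_i\in\mathbb R^J$ on $Z$ with

$$\Pi u=u,\qquad (e+u)^i=(2g_iw_i,\ 2g_i+\nu_i^2),\qquad\|w_i\|^2=1.\tag{3.3}$$

Apply Lemma 3.1 to the nonzero elements of $O_F$ among $g_i,\nu_i$ and the coordinates of $u,w_i$. By (3.2), each of these elements $f$ has a derivative $\partial f=\sum_r\alpha_r\,\mathrm dh_r$ with $\alpha_r\in O_F$ and $h_r\in O_k$. Put $\dot f=\sum_r\alpha_r\Delta h_r$, and put $\dot f=0$ if $f=0$. Then
$$\iota(f+\dot f)=(f,\partial f),\qquad \iota(h')=(h,\partial h)\quad(h\in O_k).$$
Since $f\mapsto(f,\partial f)$ is a ring homomorphism, *the equations (3.3) remain true modulo $I^2$ when $\Pi$ is replaced by $\Pi'$ and each other variable $f$ by $f+\dot f$.*

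For $g=g_i$ we make a particular choice of $\dot g$. Replacing each $\rho$ supplied by Lemma 3.1 by its square root, we can write
$$\partial g=g\sum_{r=1}^p\beta_r\frac{\mathrm d\rho_r}{\rho_r},\qquad g=\gamma_r\rho_r^2\quad(r=1,\dots,p),$$
with $\beta_r,\gamma_r\in O_F$, $\gamma_r\ge0$ and $0<\rho_r\in O_k$. If $\partial g=0$, take $p=1$, $\rho_1=1$ and $\beta_1=0$. We choose

$$\dot g=\sum_{r=1}^p\beta_r\gamma_r\rho_r\Delta\rho_r.\tag{3.4}$$

Only finitely many identities and inequalities have been used, and tensor products commute with filtered colimits. They therefore hold between bounded semialgebraic functions of $z=(\Pi,u)\in Z_0$ and $\Pi'\in\mathcal G_0$, for some $Z_0\in\mathcal U$ and some semialgebraic $\mathcal G_0\subset\mathcal G$ with $\pi^{-1}(\mathcal G_0)\in\mathcal U$. We may assume $\pi(Z_0)\subset\mathcal G_0$. From now on, $\Delta h=h(\Pi')-h(\Pi)$.

*Step 2: the slack is conic up to second order.* For a unit vector $s\in\mathbb R^J$, let
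$$\ell_{i,s}(u)=u^i_{J+1}-s^T\bar u^i.$$
Then $e+u\in\mathcal Q$ if and only if $1+\ell_{i,s}(u)\ge0$ for all $i$ and $s$.

Consider kernels in the variables $z\in Z_0$ and $z'=(\Pi',s)$. Let $\mathcal I$ be the ideal of their algebra generated by the $\Delta h$, with $h$ bounded and semialgebraic on $\mathcal G_0$. Congruences below are modulo $\mathcal I^2$.

Put $V=\Pi'(u+\dot u)$. Fix $i$ and drop it from $g_i,\nu_i,w_i$, so that $w_j$ now denotes a coordinate of $w$. Step 1 gives

$$\begin{aligned}1+\ell_{i,s}(V)&\equiv(\nu+\dot\nu)^2+(g+\dot g)\|s-w-\dot w\|^2\\&\equiv\nu^2+2\nu\dot\nu+\sum_{j=1}^J\big[(g+\dot g)(s_j-w_j)^2-2g(s_j-w_j)\dot w_j\big].\end{aligned}\tag{3.5}$$

By (3.4), the $j$th bracket equals $\frac1p\sum_r\gamma_r(W_{rj}^2+W_{rj}\omega_{rj})$, where
$$W_{rj}=\rho_r(s_j-w_j),\qquad\omega_{rj}=p\beta_r(s_j-w_j)\Delta\rho_r-2\rho_r\dot w_j\in\mathcal I.$$
Furthermore, $W_{rj}$ differs by $s_j\Delta\rho_r\in\mathcal I$ from the difference kernel
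$$\rho_r(\Pi')s_j-\rho_r(\Pi)w_j(z).$$
The function $\nu$ is also a difference kernel. Thus (3.5) is congruent to a finite sum of terms $\gamma(z)(Y^2+Y\omega)$, where $\gamma\ge0$ is bounded, $Y$ is a difference kernel and $\omega\in\mathcal I$.

Write $\omega=\sum_{t=1}^N\kappa_t\Delta h_t$ with kernels $\kappa_t$ and $N\geq 1$. Then
$$Y^2+Y\omega=\frac1N\sum_{t=1}^N\big(Y^2+N\kappa_tY\Delta h_t\big).$$
By Lemma 2.2(ii), each summand becomes conic after adding a real multiple of $(\Delta h_t)^2\in\mathcal I^2$. So $1+\ell_{i,s}(V)$ is congruent to a conic kernel $K_i$.

*Step 3: an inward correction.* By polarization, $\mathcal I^2$ is generated by the squares $(\Delta h)^2$. Hence there is one finite list of bounded semialgebraic functions $h_t$ on $\mathcal G_0$ such that, for suitable kernels $\kappa_{it}$,
$$1+\ell_{i,s}(V)=K_i+\sum_t\kappa_{it}(\Delta h_t)^2,\qquad i=1,\dots,l.$$
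Choose $\Gamma>\max_{i,t}\sup|\kappa_{it}|$ and put $\chi=\Gamma\sum_t(\Delta h_t)^2$. By Lemma 2.2, both $\chi$ and $1+\ell_{i,s}(V)+\chi$ are conic.

Partition $\mathcal G_0$ into finitely many semialgebraic sets on which all $h_t$ have small oscillation. The preimage of one of them belongs to $\mathcal U$. After shrinking $\mathcal G_0$ and $Z_0$ accordingly, we may assume $\chi\le1/4$.

Define $U(z,\Pi')=(1-2\chi)V$. Then

$$1+\ell_{i,s}(U)=(1-2\chi)\big(1+\ell_{i,s}(V)+\chi\big)+(1+2\chi)\chi\tag{3.6}$$

is conic by Lemma 2.2(i). When $\Pi'=\Pi$, both $\chi$ and $\dot u$ vanish, so $U=u$.

*Step 4: the shadow.* The vector $(1-2\chi)(u+\dot u)$ is a finite sum of products of bounded functions of $z$ and of $\Pi'$. Therefore
$$U(z,\Pi')=T_0(\Pi')\,\alpha(z),$$
where $\alpha$ is a bounded map into a Euclidean space and $\Pi'T_0(\Pi')=T_0(\Pi')$. Write (3.6) as $\langle\Phi_i(z),\Psi_i(\Pi',s)\rangle$, with bounded maps into $\mathcal Q_3^{N_i}$.

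Take a closed box containing all points $(\alpha(z),\Phi_1(z),\dots,\Phi_l(z))$. Consider the points $(\alpha,\Phi_1,\dots,\Phi_l)$ of this box that satisfy
$$\Phi_i\in\mathcal Q_3^{N_i},\qquad 1+\ell_{i,s}(T_0(\Pi')\alpha)=\langle\Phi_i,\Psi_i(\Pi',s)\rangle$$
for all $i$, all $\Pi'\in\mathcal G_0$ and all unit vectors $s$. The equations define an affine subspace. Hence the projection $D_0$ of this set to the $\alpha$-coordinates is a shadow.

The right-hand sides are nonnegative, so $T_0(\Pi')D_0\subset C(\Pi')$ for $\Pi'\in\mathcal G_0$. For $z=(\Pi,u)\in Z_0$ we have $\alpha(z)\in D_0$ and $T_0(\Pi)\alpha(z)=u$. Finally, set $T_0=0$ outside $\mathcal G_0$. ∎

We can now prove the conic counterpart of the statement that polytopes of bounded size are images of one simplex.

**Theorem 3.1.** For all $l,J\ge1$ there is an integer $\hat l$ and a compact set

$$D=\mathcal Q_3^{\hat l}\cap(\hat e+L)\tag{3.7}$$

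such that every affine image of every $(l,J)$-section is a linear image of $D$. Here $\hat e$ has all blocks equal to $(0,0,1)$, and $L$ is a linear subspace of $\hat e^\perp$.

**Proof.** Finitely many of the sets $Z_0$ provided by Proposition 3.1 cover $Z$. Otherwise their complements would have the finite intersection property and would lie in one ultrafilter, contradicting the proposition.

Let $D_1,\dots,D_N$ and $T_1,\dots,T_N$ be the corresponding shadows and maps. Embed each $D_j$ in the direct sum of their ambient spaces, and let $D'$ be the convex hull of their union. Then $D'$ is a shadow, and
$$[T_1(\Pi),\dots,T_N(\Pi)]\,D'=\operatorname{conv}\bigcup_jT_j(\Pi)D_j=C(\Pi)\qquad(\Pi\in\mathcal G).$$

By Lemma 2.1, every $(l,J)$-section is an affine image of $D'$. By the same lemma, $D'$ is an affine image of a set $D$ of the form (3.7). Since $D$ lies in the hyperplane $\langle\hat e,\cdot\rangle=\hat l$, every affine map agrees on $D$ with a linear map. ∎

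We return to the stochastic program. From now on, $D$ is the set given by Theorem 3.1 for the pair $(l+1,J)$. By conic duality,

$$\varphi(h):=\max_{\lambda\in D}\langle\lambda,h\rangle=\min\{\langle\hat e,z\rangle:\ z\in L^\perp,\ z-h\in\mathcal Q_3^{\hat l}\}.\tag{3.8}$$

To put the minimization in the form (1.2), parametrize $L^\perp$ by a basis, introduce $p^i\in\mathbb R^2$, and write the constraints as

$$p^i_j\ge\pm(z^i_j-h^i_j)\quad(j=1,2),\qquad z^i_3-h^i_3\ge\|p^i\|.\tag{3.9}$$

For $h=0$, the choice $z=\hat e$, $p^i=(\frac12,\frac12)$ satisfies all of (3.9) strictly. Large multiples of it are therefore strictly feasible for any right-hand side, so the recourse is complete. The solution sets are compact because $\hat e\in\operatorname{int}\mathcal Q_3^{\hat l}$. The costs and the recourse matrix depend only on $l$ and $J$.

Let $r(x,\xi)$ be the least value of $\langle e,\lambda\rangle$ over the solutions of (3.1), and put
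$$R(\xi)=\sup_{x\in X}r(x,\xi).$$

**Theorem 3.2.** Let Assumptions 3.1 and 3.2 hold. Then $R$ is finite and Borel on $\Xi$, and there is a Borel map $T:\Xi\to\mathbb R^{3\hat l\times l}$ such that
$$\theta(x,\xi)=\varphi\big(T(\xi)(b-Qx)\big),\qquad\|T(\xi)\|\le\gamma_0R(\xi)$$
for all $x\in X$ and $\xi\in\Xi$. The constant $\gamma_0$ depends only on $l$ and $J$.

If $R\le R_0$ on $\Xi$, the identity also holds with $T$ a semialgebraic function of $(c,A,B)$ satisfying $\|T\|\le\gamma_0R_0$.

**Proof.** Fix $\xi\in\Xi$ and $x_0\in X$. A strictly feasible point $y_0$ at $x_0$ satisfies all constraints with some margin $\delta>0$ for $x$ near $x_0$. The convex function $\theta(\cdot,\xi)$ is thus bounded above near $x_0$ and finite at $x_0$. Hence it is finite and continuous near $x_0$.

For such $x\in X$ and any solution $\lambda$ of (3.1), pairing $\lambda$ with the constraints at $y_0$ gives
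$$\delta\langle e,\lambda\rangle\le c^Ty_0-\theta(x,\xi).$$
Compactness of $X$ now gives $R(\xi)<\infty$.

By continuity of $\theta(\cdot,\xi)$, limits of dual solutions are dual solutions. So $r(\cdot,\xi)$ is lower semicontinuous on $X$, and its supremum may be taken over a fixed countable dense subset. Each $r(x,\cdot)$ is the restriction of a semialgebraic function. Therefore $R$ is Borel.

For $\varrho\ge0$ define
$$N(\xi,\varrho)=\{\mu(\lambda):\lambda\in\Lambda(\xi),\ \langle e,\lambda\rangle\le\varrho\}.$$
Suppose this set is nonempty. Adding the block $(0,\varrho-\langle e,\lambda\rangle)$ shows that it is a linear image of an $(l+1,J)$-section. By Theorem 3.1, there is a matrix $T$ with
$$T^TD=N(\xi,\varrho).$$

We may assume that $T^T$ vanishes on $(\operatorname{span}D)^\perp$. The set $\operatorname{conv}(D\cup-D)$ contains a ball of $\operatorname{span}D$ about the origin, of radius $1/\gamma_0$, say. All points of $N(\xi,\varrho)$ have norm at most $\varrho$, so $\|T\|\le\gamma_0\varrho$.

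By the Tarski–Seidenberg theorem, the conditions $T^TD=N(\xi,\varrho)$ and $\|T\|\le\gamma_0\varrho$ are semialgebraic in $(c,A,B,\varrho,T)$. Semialgebraic choice gives a solution $T(c,A,B,\varrho)$. For $\varrho\ge R(\xi)$ and $x\in X$,
$$\theta(x,\xi)=\max_{\mu\in N(\xi,\varrho)}\mu^T(b-Qx)=\max_{\lambda\in D}\langle\lambda,T(b-Qx)\rangle=\varphi(T(b-Qx)).$$
Take $\varrho=R(\xi)$ for the first assertion and $\varrho=R_0$ for the second. ∎

The argument for Theorem 3.1 also applies to spectrahedra.

**Corollary 3.1.** For every $m$, all nonempty compact affine sections of the cone of positive semidefinite $m\times m$ matrices are linear images of one compact spectrahedron.

**Proof.** Define shadows and conic kernels using positive semidefinite cones of arbitrary size in place of products of $\mathcal Q_3$. Let $e$ be the identity matrix, and put $\ell_s(u)=s^Tus$ for unit vectors $s$.

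Lemma 2.1 holds in this setting: pass to the minimal face, pad with an identity block, and move the maximizer of the determinant to $e$ by a congruence. Lemma 2.2 also holds. In fact the square of every kernel is now conic, since $\langle\alpha,\beta\rangle^2=\langle\alpha\alpha^T,\beta\beta^T\rangle$.

Replace (3.3) by $\Pi u=u$ and $e+u=W^2$, where $W$ is the positive semidefinite square root. Step 1 gives $1+\ell_s(V)\equiv\|(W+\dot W)s\|^2$, which is conic. Steps 3 and 4 and the proof of Theorem 3.1 are unchanged. ∎

Without strict feasibility, a random coefficient is easily moved to the right-hand side. For example,
$$0\preceq\begin{pmatrix}y&z\\z&w\end{pmatrix}\preceq\begin{pmatrix}1&\xi\\\xi&\xi^2\end{pmatrix}$$
forces $z=\xi y$ with $0\le y\le1$. The next result shows that no polynomial substitution of this kind can prove Theorem 3.2, even for a linear program.

**Proposition 3.2.** For $x\in[-1,1]$ and $\xi\in[0,1]^2$, let

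$$\theta(x,\xi)=\min\{y_2:\ y_2\ge x+\xi_1y_1,\ \ y_2\ge-x+\xi_2(1-y_1),\ \ 0\le y_1\le1\}.\tag{3.10}$$

This problem satisfies Assumptions 3.1 and 3.2. Suppose that $\theta(x,\xi)=\psi(h(\xi)+xq(\xi))$ for a convex function $\psi:\mathbb R^N\to\mathbb R$. Then $(h,q)$ is not Lipschitz, and it is not both continuous and semialgebraic.

**Proof.** The assumptions are clear. Suppose $(h,q)$ has one of the two properties. Then the arguments of $\psi$ range over a compact set, on which its subgradients have norm at most some $\Gamma>0$.

Fix $0<\varepsilon\le1/2$ and restrict to $\xi=\varepsilon(1-t,1+t)$ with $|t|<1/2$. For $|x|\le\varepsilon/4$, the optimum is attained at $y_1=(1+t)/2-x/\varepsilon$, and
$$\theta=tx+\varepsilon(1-t^2)/2.$$

Almost every $t_0$ is a point of differentiability of $t\mapsto(h(t),q(t))$. Take such a point and a subgradient $\lambda$ of $\psi$ at $h(t_0)$. The function
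$$tx+\varepsilon(1-t^2)/2-\psi(h(t_0))-\langle\lambda,\ h(t)+xq(t)-h(t_0)\rangle$$
is nonnegative, affine in $x$, and zero at $(0,t_0)$. It therefore vanishes at $(x,t_0)$ for all $|x|\le\varepsilon/4$, and so does its derivative in $t$.

The coefficient of $x$ in that derivative gives $\langle\lambda,q'(t_0)\rangle=1$. Hence the curve $t\mapsto q(t)$ has length at least $1/\Gamma$, for every $\varepsilon$.

If $q$ is Lipschitz, this length is $O(\varepsilon)$, a contradiction. If $q$ is continuous and semialgebraic, each coordinate of the curve has a number of monotonicity intervals bounded independently of $\varepsilon$. Its oscillation tends to zero by continuity at $\xi=0$. Again the length tends to zero, a contradiction. ∎

## 4 Empirical and discrete approximations of two stage stochastic programs

Let Assumptions 3.1 and 3.2 hold, and take $T$ from the first assertion of Theorem 3.2. Define
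$$\eta(\xi)=(\hat b,\hat Q)=(T(\xi)b,\ T(\xi)Q),\qquad\hat f(x,\eta)=d^Tx+\varphi(\hat b-\hat Qx).$$
We use the norm $\|\eta\|=\|\hat b\|+\|\hat Q\|$. For $x\in X$, the function $\hat f(x,\cdot)$ is convex and Lipschitz with constant
$$L_0=\max_{\lambda\in D}\|\lambda\|\cdot\max\Big\{1,\max_{x\in X}\|x\|\Big\}.$$

Let $\mathcal P$ be the set of Borel probability measures on $\Xi$ with $\mathbb E_P[R(\xi)(\|b\|+\|Q\|)]<\infty$. When $R$ is bounded, this asks only for first moments of $b$ and $Q$. For $P\in\mathcal P$, the image $\hat P=P\circ\eta^{-1}$ has a finite first moment.

Write $v(P)$ and $S(P)$ for the optimal value and solution set of (1.1). Write $\hat v(\hat P)$ and $\hat S(\hat P)$ for those of $\min_{x\in X}\mathbb E_{\hat P}[\hat f(x,\eta)]$. The first-order Fortet–Mourier metric $\zeta_1$ is the supremum of the differences of integrals of $1$-Lipschitz functions.

**Theorem 4.1.** For $P,P'\in\mathcal P$,
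$$v(P)=\hat v(\hat P),\qquad S(P)=\hat S(\hat P),\qquad|v(P)-v(P')|\le L_0\,\zeta_1(\hat P,\hat P').$$
If $\xi^1,\dots,\xi^N$ is an independent sample from $P$, the empirical approximation of (1.1) coincides with that of the fixed recourse program for the independent sample $\eta(\xi^1),\dots,\eta(\xi^N)$ from $\hat P$.

**Proof.** By Theorem 3.2, $d^Tx+\theta(x,\xi)=\hat f(x,\eta(\xi))$ on $X\times\Xi$. Integrating with respect to $P$, or to the empirical measure, shows that the objectives coincide. By the Lipschitz bound, the objectives for $P$ and $P'$ differ by at most $L_0\zeta_1(\hat P,\hat P')$, uniformly on $X$. ∎

Replacing $\xi$ by conditional means need not give a lower bound under random recourse. In (3.10), $\theta(0,\cdot)$ is strictly concave along the segments used in the proof. Averaging $\eta$ instead restores the classical bounds.

For a finite Borel partition $\mathcal F$ of $\Xi$, put $\eta_{\mathcal F}=\mathbb E_P[\eta\mid\mathcal F]$ and
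$$v_{\mathcal F}=\min_{x\in X}\mathbb E_P[\hat f(x,\eta_{\mathcal F})].$$
This is a fixed recourse program with one scenario for each cell.

**Theorem 4.2.**

(i) Every $\lambda\in D$ gives a cut valid for all scenarios:
$$\theta(x,\xi)\ge\langle\lambda,T(\xi)(b-Qx)\rangle\qquad(x\in X,\ \xi\in\Xi).$$
At each point of $X\times\Xi$, one of these cuts is tight.

(ii) For $P\in\mathcal P$,
$$0\le v(P)-v_{\mathcal F}\le L_0\,\mathbb E_P\|\eta-\eta_{\mathcal F}\|.$$
Along any refining sequence of finite partitions that generates the Borel $\sigma$-field, $v_{\mathcal F}$ is nondecreasing and converges to $v(P)$.

**Proof.** Part (i) follows from Theorem 3.2, (3.8) and compactness of $D$.

In (ii), the lower bound and monotonicity follow from the conditional Jensen inequality for $\hat f(x,\cdot)$. The upper bound follows from its Lipschitz continuity. Finally, $\eta_{\mathcal F}\to\eta$ in $L^1(P)$ by the martingale convergence theorem. ∎

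## 5 Conclusions

On a compact first stage set, every strictly feasible second-order conic program with finite values and full random recourse has an exact equivalent with complete fixed recourse and deterministic costs. The moving dual feasible sets studied in [4] become, after truncation, linear images of one fixed set. The new data are measurable, but they cannot always be chosen Lipschitz, or continuous and semialgebraic. The stability estimate of Theorem 4.1 therefore concerns the distribution of the new data.

The covering argument gives no explicit bound on $\hat l$, so the reduction is not yet an efficient algorithm. For linear programs the simplex construction has exponential size. Whether second-order cones permit a universal set of polynomial size remains open.
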